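\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{A Short Proof of the Stability Theorem for Analytic Neural Networks with Event-triggered Synaptic Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Yi, Lu and Chen introduced an asynchronous event-triggered rule for neural networks with logistic activations and an analytic cost function. Their main theorem states that, under a bound on the triggering parameter $\gamma$, almost every initial value gives a trajectory that converges to an equilibrium. We give a short proof, under the same bound, that covers every initial value. Zeno behavior is excluded for all $\gamma\in(0,1)$ by a triangle inequality and one integration, with a minimum time between the events of each neuron that is independent of the initial value. Convergence follows from the monotonicity of one scalar function. The only result used beyond elementary analysis is the classical {\L}ojasiewicz inequality, which the original proof also uses and which we apply at a single point.
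\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{recurrent} neural network used as a memory or an optimizer delivers its answer as the limit of a trajectory, so one needs to know that the limit exists. We consider this question for the model
\begin{equation}\label{model}
\dot x=-Dx-\nabla f(y)+\theta,\qquad y=g(\Lambda x).
\end{equation}
Here $x,\theta\in\R^n$, the matrices $D$ and $\Lambda$ are diagonal with positive entries $d_i$ and $\lambda_i$, the cost $f:\R^n\to\R$ is real analytic, and $g(s)=1/(1+\mathrm e^{-s})$ acts componentwise. A quadratic cost gives the symmetric Hopfield network \cite{Hop}.

A decreasing energy does not imply convergence when equilibria are not isolated. Forti and Tesi \cite{FT} overcame this for \eqref{model} by the finite-length method of {\L}ojasiewicz \cite{Loj63,Loj84}. That method has been extended to general gradient-like curves by Absil, Mahony and Andrews \cite{AMA}, Lageman \cite{Lag} and B\'arta \cite{Bar}.

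In event-triggered control, a feedback is refreshed only when its error exceeds a threshold \cite{Tab}. One must then also exclude \emph{Zeno behavior}, that is, infinitely many events in a bounded time. Zheng, Yi, Lu and Chen \cite{ZYLC} proposed such a rule for \eqref{model}; see also the earlier version \cite{LZYC}. Their main theorem \cite[Theorem~4]{ZYLC} asserts convergence for almost all initial values, under condition \eqref{original} below. Its proof shows that the equilibria lie on finitely many energy levels, derives a uniform gradient estimate near each level, and invokes LaSalle's principle. Zeno behavior is treated by a Morse--Sard argument, which discards a null set, followed by a decay estimate for the thresholds.

We prove the theorem for every initial value without these steps. The main observation is that the speed of the sampled network stays comparable to the norm of the vector field of \eqref{model}, even in the middle of a cascade of simultaneous updates. If a neuron's error triggers an event after the state has travelled a length $\ell$, then the speed was at most a constant times $\ell$ all along the way. The journey therefore took at least a fixed time.

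The closest inter-event estimates that we know are those of Tabuada \cite{Tab} and, for asynchronous sampling, Tallapragada and Chopra \cite[Lemma~2]{TC}. They compare the ratio of error to state with a solution of a Riccati equation. Their thresholds are continuous in time, whereas those of \cite{ZYLC} can jump whenever any neuron is updated. Our convergence argument is a condensed form of the known {\L}ojasiewicz method and is given in full.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:main} describes the rule, proves convergence, excludes Zeno behavior, and collects the results in Theorem~\ref{thm:main}. Section~\ref{sec:con} concludes.

\noindent\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $d_{\max}=\max_i d_i$ and $\lambda_{\max}=\max_i\lambda_i$.

\section{Preliminaries and problem formulation}\label{sec:pre}
Put
\[
h(x)=(\nabla f)\big(g(\Lambda x)\big),\qquad G(x)=\theta-Dx-h(x),
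\]
and let $\mathcal S=\{x:G(x)=0\}$ be the set of equilibria. Since $0<g<1$ and $0<g'\le 1/4$, the map $h$ is bounded, and both $h$ and $G$ are Lipschitz on $\R^n$ with constant
\[
K=d_{\max}+\frac{\lambda_{\max}}4\max_{y\in[0,1]^n}\|\nabla^2f(y)\|.
\]

Neuron $i$ samples its feedback at triggering times $t^i_0=0,t^i_1,t^i_2,\dots$. Let $s_i=s_i(t)$ be its latest triggering time. The state $x(t)$ is continuous and, between events, obeys
\begin{equation}\label{sampled}
\dot x_i(t)=F_i(t):=\theta_i-d_ix_i(t)-h_i\big(x(s_i)\big).
\end{equation}
With the measurement errors $e_i(t)=h_i(x(t))-h_i(x(s_i))$, this reads
\begin{equation}\label{split}
\dot x=F=G(x)+e.
\end{equation}

\begin{definition}[\cite{ZYLC}]
System \eqref{sampled} is \emph{almost surely stable} if, for all $x(0)$ outside a Lebesgue null set, the trajectory exists on $[0,\infty)$ and converges to a point of $\mathcal S$.
\end{definition}

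\begin{lemma}\label{lem:bound}
Let $R_i=\sup_x|\theta_i-h_i(x)|/d_i$. As long as a solution of \eqref{sampled} exists, $|x_i(t)|\le R_i+\mathrm e^{-d_it}|x_i(0)|$.
\end{lemma}
\begin{IEEEproof}
Integrate $|\frac{d}{dt}(\mathrm e^{d_it}x_i)|\le d_iR_i\mathrm e^{d_it}$.
\end{IEEEproof}

We use the usual energy \cite{Hop,FT,ZYLC}. With $y=g(\Lambda x)$, it is
\[
L(x)=f(y)-\theta^\top y+\sum_{i=1}^n\frac{d_i}{\lambda_i}\int_0^{y_i}g^{-1}(s)\,ds.
\]
The integral equals $y_i\log y_i+(1-y_i)\log(1-y_i)$, so $L$ is analytic on $\R^n$. By the chain rule,
\begin{equation}\label{grad}
\partial_iL=-p_iG_i,\qquad p_i(x):=\lambda_ig'(\lambda_ix_i)>0.
\end{equation}

The one result we quote is the {\L}ojasiewicz inequality \cite{Loj63}; see \cite[Theorem~1]{Fee} for a modern proof.

\begin{lemma}\label{lem:loj}
If $H$ is real analytic near $x^*$ and $\nabla H(x^*)=0$, there are $b,r>0$ and $v\in(0,1)$ such that
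\[
|H(x)-H(x^*)|^v\le b\|\nabla H(x)\|\quad\text{for }\|x-x^*\|\le r.
\]
\end{lemma}

\section{Event-triggered synaptic feedbacks and stability}\label{sec:main}

\subsection{The event-triggered rule}
Fix $T>0$ and $\gamma>0$, and define
\[
\Psi_i=w_i\|F\|,\qquad
w_i=\frac{\mathrm e^{-d_i(t-s_i)}}{\big(\sum_j\mathrm e^{-2d_j(t-s_j)}\big)^{1/2}}.
\]
The rule of \cite{ZYLC} takes $t^i_{k+1}$ to be the largest $\tau\in[t^i_k,t^i_k+T]$ such that
\begin{equation}\label{rule}
|e_i(t)|\le\gamma\Psi_i(t)
\end{equation}
for all $t\in[t^i_k,\tau)$. It is assumed there that
\begin{equation}\label{original}
\gamma<\sqrt{\alpha/\beta},
\end{equation}
where, for some $c\in(0,2)$,
\[
\alpha=\Big(1-\frac c2\Big)\inf_{i,\,t\ge0}p_i(x(t)),\quad
\beta=\frac1{2c}\sup_{i,\,t\ge0}p_i(x(t)).
\]
Write $m$ and $M$ for this infimum and supremum. Then \eqref{original} implies
\begin{equation}\label{ratio}
\gamma^2<c(2-c)\frac mM\le\frac mM\le1.
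\end{equation}
So nothing is lost by assuming $0<\gamma<1$, as we do from now on.

One update can change all the thresholds and set off other updates at the same instant. We therefore spell out how the rule is executed. If $s_1,\dots,s_n$ are held fixed from time $t$ on, then \eqref{sampled} is a linear equation, and $F$, $e$ and $\Psi$ are continuous along its solution. Call neuron $i$ \emph{due} at $t$ if $t=s_i+T$, or if along this held solution \eqref{rule} fails somewhere in $[t,t+\varepsilon)$ for every $\varepsilon>0$. Starting from $t=s_1=\dots=s_n=0$, alternate two steps.
\begin{itemize}
\item[(S1)] While some neurons are due, update one or more of them by setting $s_i=t$, and recompute $F$, $e$ and $\Psi$.
\item[(S2)] When none is due, follow the held solution until one becomes due.
\end{itemize}
Our results hold for every order and grouping of the updates in (S1). Step (S2) ends at the earlier of $\min_i(s_i+T)$ and the infimum of the times at which some inequality \eqref{rule} fails. It has positive duration, and \eqref{rule} holds throughout it for all $i$.

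We need only two properties of the weights:
\[
\sum_i w_i^2=1,\qquad w_i\ge w:=\mathrm e^{-d_{\max}T}/\sqrt n.
\]
By the first, together with \eqref{rule} and \eqref{split}, we have between events
\begin{equation}\label{basic}
\begin{gathered}
\|e\|\le\gamma\|F\|,\\
(1-\gamma)\|F\|\le\|G(x)\|\le(1+\gamma)\|F\|.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:conv}
Let $x(t)$ be generated by the rule, with $t^i_k\to\infty$ for every $i$. Suppose that $0<m\le p_i(x(t))\le M$ for all $i$ and all $t\ge t_0$, where $\gamma^2<m/M$. Then $x(t)$ has finite length and converges to a point of $\mathcal S$.
\end{theorem}

\begin{IEEEproof}
We work on $[t_0,\infty)$ and put $a=(m-\gamma^2M)/2>0$. By \eqref{split}, \eqref{grad} and \eqref{basic}, between events
\begin{equation}\label{decay}
\begin{aligned}
-\frac{d}{dt}L(x)&=\sum_ip_i(F_i-e_i)F_i\\
&\ge\frac12\sum_ip_i(F_i^2-e_i^2)\ge a\|F\|^2.
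\end{aligned}
\end{equation}
The trajectory is bounded by Lemma~\ref{lem:bound}, so $\int_{t_0}^\infty\|F\|^2dt<\infty$. Hence there are non-event times $u_j\to\infty$ such that $F(u_j)\to0$ and $x(u_j)$ converges to some $x^*$. By \eqref{basic}, $x^*\in\mathcal S$, and so $\nabla L(x^*)=0$.

The function $E(t)=L(x(t))-L(x^*)$ is nonincreasing and tends to $0$. If it reaches $0$, then $x$ is constant from that time on by \eqref{decay}, and we are done. So assume $E>0$. Take $b,r,v$ from Lemma~\ref{lem:loj} for $L$ at $x^*$, and set
\[
\Phi=\frac{2bM}{a(1-v)}E^{1-v},\qquad V=\Phi+\min\{r,\|x-x^*\|\}.
\]
Both functions are locally Lipschitz in $t$. At non-event times with $\|x-x^*\|\le r$, we have $E^v\le b\|\nabla L\|\le2bM\|F\|$ by \eqref{grad} and \eqref{basic}. At such times \eqref{decay} gives
\begin{equation}\label{length}
-\dot\Phi\ge\frac{2bM\|F\|^2}{E^v}\ge\|F\|=\|\dot x\|.
\end{equation}
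The second term of $V$ grows at rate at most $\|\dot x\|$. When $\|x-x^*\|>r$ it is locally constant, while $\dot\Phi\le0$. Thus $\dot V\le0$ almost everywhere.

Since $V(u_j)\to0$, it follows that $V(t)\to0$, and so $x(t)\to x^*$. Now \eqref{length} holds for almost all large times, whence $\int_t^\infty\|\dot x\|\le\Phi(t)$ for large $t$.
\end{IEEEproof}

\begin{remark}
Inequality \eqref{decay} is the computation of \cite[Proposition~1]{ZYLC} with $c=1$. Bounding length by $E^{1-v}$ is {\L}ojasiewicz's idea \cite{Loj84}, and it is well known that one accumulation point suffices \cite{AMA,Bar}. The function $V$ replaces the usual first-exit argument that keeps the trajectory near that point.
\end{remark}

It remains to show that $t^i_k\to\infty$. In the terminology of \cite{ZYLC}, this could fail through \emph{continuous triggering}, where a step (S1) never ends, or through \emph{alternate triggering}, where distinct event times accumulate.

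\subsection{Exclusion of continuous triggering}
Put $\rho=\gamma(1-\gamma)w/2$.

\begin{theorem}\label{thm:instant}
Let $0<\gamma<1$. If neuron $i$ is due at a time $t<s_i+T$, at any stage of (S1), then
\begin{equation}\label{trigger}
|e_i|>\rho\,\|G(x(t))\|.
\end{equation}
Consequently, no neuron is updated twice at the same instant.
\end{theorem}

\begin{IEEEproof}
Let $F^-$ and $e^-$ be the values at the start of this step (S1). They satisfy \eqref{basic}, by continuity if $t>0$ and because $e^-=0$ if $t=0$. Updates set components of $e$ to zero and leave $G=G(x(t))$ unchanged. Hence the current values satisfy
\[
\|F-F^-\|=\|e-e^-\|\le\|e^-\|\le\gamma\|F^-\|,
\]
and therefore
\begin{equation}\label{cascade}
\|F\|\ge(1-\gamma)\|F^-\|\ge\frac{1-\gamma}{1+\gamma}\|G\|.
\end{equation}
If $F=0$, then $G=0$ and $e=0$. The held solution is then constant and \eqref{rule} reads $0\le0$ along it, so neuron $i$ is not due. Thus $F\ne0$, and \eqref{cascade} yields $\|F\|>\frac{1-\gamma}2\|G\|$. Since neuron $i$ is due, continuity along the held solution gives $|e_i|\ge\gamma\Psi_i\ge\gamma w\|F\|$. This proves \eqref{trigger}.

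A neuron already updated at $t$ has $s_i=t$ and $e_i=0$, so by \eqref{trigger} it cannot be due again at $t$.
\end{IEEEproof}

\subsection{Exclusion of alternate triggering}

\begin{theorem}\label{thm:dwell}
Let $0<\gamma<1$. Any two consecutive triggering times $s<t$ of one neuron satisfy
\[
t-s\ge\min\{T,\eta\},\qquad \eta:=\frac{1-\gamma}{K(1+1/\rho)}.
\]
\end{theorem}

\begin{IEEEproof}
Let $i$ be the neuron, suppose that $t-s<T$, and put $\ell=\int_s^t\|F(u)\|\,du$. By \eqref{trigger},
\[
\rho\|G(x(t))\|<|h_i(x(t))-h_i(x(s))|\le K\ell.
\]
In particular, $\ell>0$. At every non-event time $u\in(s,t)$, \eqref{basic} gives
\begin{align*}
(1-\gamma)\|F(u)\|&\le\|G(x(u))\|\\
&\le\|G(x(t))\|+K\ell\le(1+1/\rho)K\ell.
\end{align*}
Integrate over $(s,t)$ and divide by $\ell$ to obtain $t-s\ge\eta$.
\end{IEEEproof}

\begin{remark}
The constant $\eta$ differs from the one in \cite[Theorem~3]{ZYLC}, whose value plays no part in the main theorem. That constant is derived from the law $\dot F_j=-d_jF_j$ and from equality in \eqref{rule} at an event, without accounting for the jumps caused by other neurons' updates. Here \eqref{basic} and \eqref{cascade} control those jumps.
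\end{remark}

We can now prove the main theorem. Because \eqref{original} depends on the trajectory, we also record a sufficient condition that depends only on the network. Let
\[
\gamma_0=\Big(\frac4{\lambda_{\max}}\min_i\lambda_ig'(\lambda_iR_i)\Big)^{1/2}\in(0,1].
\]

\begin{theorem}\label{thm:main}
Let $f$ be real analytic on $\R^n$, $T>0$ and $0<\gamma<1$. For every $x(0)\in\R^n$, the rule generates a trajectory of \eqref{sampled} on $[0,\infty)$, and the triggering times of each neuron are at least $\min\{T,\eta\}$ apart. The trajectory has finite length and converges to a point of $\mathcal S$ if either
\begin{itemize}
\item[(a)] it satisfies condition \eqref{original}, or
\item[(b)] $\gamma<\gamma_0$.
\end{itemize}
In particular, under the hypotheses of \cite[Theorem~4]{ZYLC}, system \eqref{sampled} is almost surely stable, and no initial value has to be discarded.
\end{theorem}

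\begin{IEEEproof}
By Theorem~\ref{thm:instant}, each step (S1) ends after at most $n$ updates, so the construction continues indefinitely. Each step (S2) is followed by an update. By Theorem~\ref{thm:dwell}, at most $n(1+t/\min\{T,\eta\})$ updates occur in $[0,t]$. Hence the construction covers $[0,\infty)$, and $t^i_k\to\infty$ for every $i$.

In case (a), Theorem~\ref{thm:conv} applies with $t_0=0$, by \eqref{ratio}.

In case (b), take $M=\lambda_{\max}/4$ and any $m\in(\gamma^2M,\gamma_0^2M)$. The function $g'$ is even and decreases on $[0,\infty)$, so Lemma~\ref{lem:bound} gives
\[
\liminf_{t\to\infty}p_i(x(t))\ge\lambda_ig'(\lambda_iR_i)\ge\gamma_0^2M>m.
\]
Since also $p_i\le M$, Theorem~\ref{thm:conv} applies with $t_0$ large.
\end{IEEEproof}

\begin{remark}
One might instead trigger as soon as $|e_i|\ge\gamma\Psi_i$, as in the informal discussion in \cite{ZYLC}. A network started at an equilibrium would then trigger without end. For $x(0)\notin\mathcal S$, however, \eqref{basic} gives $\frac d{dt}\|G\|\ge-\frac K{1-\gamma}\|G\|$ almost everywhere, so $G(x(t))$ never vanishes. Then $F\ne0$ in \eqref{cascade}, and the proofs above apply. For this variant the exceptional set is exactly $\mathcal S$. It is a null set, because it lies in the zero set of the analytic function $G_1\not\equiv0$.
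\end{remark}

\section{Conclusion}\label{sec:con}
The stability theorem of \cite{ZYLC} rests on the relative error bound $\|e\|\le\gamma\|\dot x\|$. For $\gamma<1$, this bound and the lower bound on the weights exclude Zeno behavior from every initial value, using only the Lipschitz continuity of the feedback. Under \eqref{original}, or when $\gamma<\gamma_0$, the same bound makes the energy eventually nonincreasing, and one application of the {\L}ojasiewicz inequality gives convergence to an equilibrium.

\end{document}
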